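# PAC-Bayes Bounds with Logarithmic Dependence on Width Using Large Bias Variances, and a Barrier for Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes training fits a network by minimizing a generalization bound, usually with a Gaussian posterior and a layerwise Gaussian prior centered at the initialization. Its KL term is widely expected to grow polynomially with the width $N$. We show that the prior family does not force this growth, but the posterior family can.

We study fully connected networks of depth $L$ with biases, bounded inputs and an asymptotically affine activation such as ReLU, GELU or tanh. We give the biases a prior variance of size $N^{O(L)}$. Under this one data-free prior, every narrower network with polynomially bounded parameters is reproduced, to inverse-polynomial accuracy, by an explicit posterior with KL divergence $O(pL\log N)$. Here $p$ counts the narrow network's parameters as if it had all skip connections. Oracle inequalities follow, including one for the unbounded cross-entropy loss.

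This posterior is Gaussian in each layer given the layers below, but it is not jointly Gaussian. For ReLU networks of fixed depth, we prove that this is unavoidable. On a parity task that it solves with KL divergence polylogarithmic in $N$, every Gaussian posterior with KL divergence at most $\sqrt N/\log^6N$ has error at least $1/2-o(1)$. This holds for every covariance matrix and every choice of layerwise prior variances.

## 1 Introduction

A PAC-Bayes bound controls the test error of a randomized predictor through its training error and its KL divergence from a prior. Since Dziugaite & Roy (2017), such bounds have also served as training objectives. The hope is to replace hyperparameter search by one optimization that also certifies its result.

Zhang et al. (2024) pursue this program with a diagonal Gaussian posterior and a Gaussian prior whose layerwise variances are trained on the same data. They name the growth of the KL term with model size as the central difficulty, and they ask how PAC-Bayes training can be made competitive with well-tuned empirical risk minimization (ERM). Their experiments often need a second stage in which the bound is dropped.

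There are good reasons to blame the prior. Under the usual scaling, a wide network with independent Gaussian weights is close to a Gaussian process. Guarantees that adapt to the size of the target therefore use sparse priors, heavy tails or a prior on the architecture.

In this paper, we separate the roles of the prior and the posterior.

1. **Layerwise Gaussian priors suffice.** For fully connected networks with bounded inputs and an asymptotically affine activation, a large bias variance makes the cost of unused width logarithmic (Theorem 4.3). The optimized bound then competes with every narrower network with bounded parameters, and with every full-width network of bounded Frobenius norm (Corollary 4.6).
2. **Gaussian posteriors do not suffice.** Consider fixed-depth ReLU networks on the uniform $d$-dimensional cube, with $d\le N\le\exp(d^{1/10})$. For any layerwise variances, a Gaussian posterior with KL divergence at most $\sqrt N/\log^6N$ predicts like the sign of a low-degree polynomial (Theorem 4.7).

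Together, these results give an exponential gap between Gaussian and unrestricted posteriors, for the same architecture and the same family of priors (Corollary 5.1).

## 2 Preliminaries

Inputs satisfy $x\in\mathbb R^d$ and $\|x\|\le1$, and labels lie in $\{\pm1\}$. Vector norms are Euclidean. A network with parameters $\theta=(W_l,b_l)_{l\le L}$ and activation $\phi$ is

$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\phi(z_l)\ \ (l<L),\qquad f_\theta=z_L .$$

Its widths are $N_0=d,N_1,\dots,N_{L-1},N_L=1$. All are at most $N$, and $N,L\ge2$.

A **layerwise prior** $\mathcal P_\lambda$ is a product Gaussian centered at the initialization $\theta^0$. It has one positive variance for each weight matrix and one for each bias vector. Tying the two variances of a layer is a special case.

A posterior is **Gaussian** if $\theta$ is jointly Gaussian, with any covariance. It is **conditionally Gaussian** if each $(W_l,b_l)$ is Gaussian given the preceding layers.

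Let $\mathcal S$ consist of $m\ge8$ independent draws from $\mathcal D$. We write $\ell(\cdot;\mathcal S)$ and $\ell(\cdot;\mathcal D)$ for the empirical and population losses. When the argument is a posterior $\mathcal Q$, they are averaged over $\theta\sim\mathcal Q$.

**Theorem 2.1** (Maurer, 2004). *Let $\ell$ take values in $[0,1]$ and let $\mathcal P$ be independent of $\mathcal S$. With probability at least $1-\delta$, every $\mathcal Q$ satisfies*

$$\ell(\mathcal Q;\mathcal D)\le\mathcal C(\mathcal Q):=\ell(\mathcal Q;\mathcal S)+\sqrt{\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2\sqrt m/\delta)}{2m}} .$$

For the cross-entropy loss, Zhang et al. (2024) minimize

$$\ell(\mathcal Q;\mathcal S)+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)+\log(1/\delta)}{\gamma m}+\gamma K(\lambda)\tag{1}$$

over diagonal Gaussian $\mathcal Q$, the variances $\lambda$, and $\gamma$ in a fixed bounded interval. Here $K\ge0$ is a moment term. We treat (1) only as an objective and do not rely on it as a bound.

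We will also use a standard consequence of data processing: for every event $E$,

$$\mathcal Q(E)\,\log\frac1{\mathcal P(E)}\le\mathrm{KL}(\mathcal Q\|\mathcal P)+\log2.\tag{2}$$

## 3 Related Work

Buzaglo et al. (2024) bound the prior probability that a wide quantized network equals a narrow teacher. Their complexity is linear in the student's width. Singular learning theory gives a width-free leading term as the sample size grows, with an additive constant that may depend on the architecture (Nagayasu & Watanabe, 2023; Wang & Yang, 2026). Vaintrob & Hänni (2026) prove width-robust learnability in the mean-field scaling, where the inverse temperature and the KL budget are proportional to $N$.

Adaptation to the size of the target is known for spike-and-slab priors (Polson & Ročková, 2018), priors on the width (Kong & Kim, 2024) and heavy-tailed priors (Castillo & Egels, 2025). To our knowledge, a logarithmic cost of width has not been shown for deep networks under layerwise Gaussian priors.

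Widely spread biases have been studied in shallow networks. Głuch & Urbanke (2023) use uniform biases to bound the Bayesian complexity of over-parameterized networks on the line. Parhi et al. (2025) obtain non-Gaussian processes from ReLU units with Poisson-distributed thresholds. These are the closest precursors of our prior. Conditionally Gaussian posteriors were proposed for variational inference by Ober & Aitchison (2021).

On the negative side, Gaussian process limits (Neal, 1996; Hron et al., 2020) concern a fixed dataset and a prescribed scaling of the prior. So do the large deviation principles of Papagiannouli et al. (2026). Coker et al. (2022) show that mean-field posteriors with odd activations revert to the prior at infinite width, and Pitas (2020) examines the mean-field restriction experimentally. Rubin et al. (2025) relate prior mass to sample complexity and predict power laws in the width by scaling arguments. Theorem 4.7 allows full covariance matrices and arbitrary layerwise variances, including variances for which its conclusion fails for general posteriors.

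## 4 Proposed Method

### 4.1 Motivation

Suppose that a few units of a wide network are to compute a given function. The other units add noise, and silencing them one at a time costs a number of nats proportional to $N$.

Now give the biases a very large variance. A typical unit then operates far from the bend of its activation, so it acts affinely on the whole input domain. The spare units of a layer are all affine functions of the input and of the earlier useful units. Their joint output lies near a subspace whose dimension does not depend on $N$. A useful unit only needs to ignore that subspace, at a cost of one logarithm per dimension.

The subspace moves with the random parameters of the lower layers. A conditionally Gaussian posterior can follow it. Under a Gaussian posterior, conditional covariances are constant, which suggests that it cannot.

### 4.2 A bound on the KL term

#### 4.2.1 Conditions

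**Definition 4.1** (Asymptotically affine activation). The activation $\phi$ is 2-Lipschitz, $|\phi(0)|\le1$, and there are slopes $a_+,a_-$ such that

$$\int_{\mathbb R}|\phi'(t)-a(t)|\,dt\le4,$$

where $a(t)=a_+$ for $t>0$ and $a(t)=a_-$ otherwise.

ReLU, leaky ReLU, GELU, SiLU, softplus, tanh and the sigmoid all qualify.

**Definition 4.2** (Subnetworks). A network is *$\tau$-bounded* if every weight row has norm at most $\tau$ and every bias has absolute value at most $\tau$. A *subnetwork* $g$ is any network with the same depth and activation and with widths $1\le n_l\le N_l$, where $n_0=d$. Its size is

$$p(g)=\sum_{l=1}^Ln_l\Big(2+\sum_{i<l}n_i\Big).$$

Up to a factor of two, $p(g)$ is the parameter count of $g$ after all skip connections are added. For equal hidden widths it is $O(L)$ times the ordinary count.

#### 4.2.2 The bound

**Theorem 4.3** (Logarithmic cost of width). *Let $\phi$ be asymptotically affine, let $\tau\ge1$ and $0<\varepsilon\le1$, and let $\theta^0$ be $\tau$-bounded. Let $\mathcal P$ be the layerwise prior with weight variance $\tau^2$ and bias variance $B^2$, where*

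$$B\ge(6\tau N)^{2L+1}/\varepsilon .$$

*For every $\tau$-bounded subnetwork $g$, there is a conditionally Gaussian posterior $\mathcal Q_g$ such that*

$$\mathbb E_{\theta\sim\mathcal Q_g}\sup_{\|x\|\le1}|f_\theta(x)-g(x)|\le\varepsilon,\qquad \mathrm{KL}(\mathcal Q_g\|\mathcal P)\le4p(g)\log B .$$

The construction and proof are in Appendix A.1.

**Remark 4.4** (One prior for all subnetworks). The prior depends neither on $g$ nor on its widths. If $\tau$ and $1/\varepsilon$ are polynomial in $N$ and $B$ takes its smallest permitted value, the divergence is $O(p(g)L\log N)$.

**Remark 4.5** (Prior mass). Markov's inequality and (2) give

$$\mathcal P\Big(\sup_{\|x\|\le1}|f_\theta(x)-g(x)|\le2\varepsilon\Big)\ge\tfrac14B^{-8p(g)} .$$

Estimates of this form are usually obtained from an explicit prior on architectures. Here all parameters are independent Gaussians.

### 4.3 PAC-Bayes training with this prior

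**Corollary 4.6** (Oracle inequalities). *In the setting of Theorem 4.3, take $B=m(6\tau N)^{2L+1}$.*

*(a) Let $\ell$ take values in $[0,1]$ and be 1-Lipschitz in the prediction. For every sample and every $\tau$-bounded subnetwork $g$,*

$$\inf_{\mathcal Q}\mathcal C(\mathcal Q)\le\ell(g;\mathcal S)+\frac1m+\sqrt{\frac{4p(g)\log B+\log(2\sqrt m/\delta)}{2m}},$$

*where the infimum is over conditionally Gaussian posteriors.*

*(b) Suppose also that $\phi(0)=0$. Let $\theta^\circ$ be any full-width network with $\|W_l\|_F,\|b_l\|\le R$ for all $l$, where $1\le R\le\tau/(2N)$. For every integer $n\ge1$,*

$$\inf_{\mathcal Q}\mathcal C(\mathcal Q)\le\ell(f_{\theta^\circ};\mathcal S)+\frac{(9R)^L}{\sqrt n}+\frac1m+\sqrt{\frac{4Ln(d+Ln+2)\log B+\log(2\sqrt m/\delta)}{2m}} .$$

*(c) Let $\ell$ be the unclipped cross-entropy $\log(1+e^{-yf(x)})$. Let $\bar\pi(y\mid x)$ be the average of the Bayes predictive distributions after $0,\dots,m-1$ examples. For every fixed $\tau$-bounded subnetwork $g$,*

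$$\mathbb E_{\mathcal S}\,\mathbb E_{(x,y)\sim\mathcal D}\big[-\log\bar\pi(y\mid x)\big]\le\ell(g;\mathcal D)+\frac{1+4p(g)\log B}{m}.$$

The proof is in Appendix A.2.

The competitors in (a) and (b) may depend on the data. They include the result of any search over widths, learning rates and weight decay that meets the stated norm bounds. At fixed depth, (b) certifies the training loss of a norm-bounded network to within $\varepsilon$ from $\mathrm{poly}(R,d,1/\varepsilon)\log(\tau N/\delta)$ examples.

In (c), the Bayes posterior is the minimizer of (1) over all posteriors at $\gamma=1$. No boundedness of the loss or correctness of the model is assumed.

### 4.4 Restricting the posterior to be Gaussian

The posterior $\mathcal Q_g$ differs from the prior in only a few directions per useful unit. One might therefore expect a Gaussian with a well-chosen covariance to do almost as well. The next theorem rules this out.

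For a function $f$ on the cube $\{\pm d^{-1/2}\}^d$, let $f^{\le J}$ and $f^{>J}$ be the parts of its multilinear expansion of degree at most $J$ and above $J$.

**Theorem 4.7** (Barrier for Gaussian posteriors). *Fix $L\ge2$ and $\varepsilon>0$. Let $\phi$ be the ReLU, let all hidden widths equal $N$, and suppose $d\le N\le\exp(d^{1/10})$. Let $x$ be uniform on the cube. Initialize the weights of layer $l$ independently from $\mathcal N(0,2/N_{l-1})$ and the biases at zero. Put $J=\lceil\log^4N\rceil$.*

*With probability tending to one over the initialization as $N\to\infty$, the following holds. For every layerwise prior $\mathcal P_\lambda$ and every Gaussian $\mathcal Q$ with $\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)\le\sqrt N/\log^6N$,*

$$\Pr_{\theta\sim\mathcal Q,\,x}\big(f_\theta(x)\,f_\theta^{\le J}(x)>0\big)\ge1-\varepsilon .$$

The proof is in Appendix A.3. Both $\lambda$ and $\mathcal Q$ may depend arbitrarily on the data and the initialization.

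**Remark 4.8** (Where Gaussianity is used). Under any posterior within this budget, $f_\theta^{>J}$ is small compared with the output scale of the prior. A posterior can exploit $f_\theta^{>J}$ only by cancelling almost all of the remaining output, as $\mathcal Q_g$ does.

Now let $\theta^{(0)},\dots,\theta^{(2r)}$ be independent draws from a Gaussian $\mathcal Q$. Each of the $r^2$ combinations

$$\tfrac23\theta^{(i)}+\tfrac23\theta^{(r+j)}-\tfrac13\theta^{(0)},\qquad1\le i,j\le r,\tag{3}$$

again has law $\mathcal Q$, because the coefficients and their squares both sum to one. Cancellation under $\mathcal Q$ would thus produce order $r^2$ cancellations at a KL cost linear in $r$. We show that they cost order $r^2$.

## 5 An Example: Parity

**Corollary 5.1** (Exponential separation). *In the setting of Theorem 4.7, let $y=\prod_i\operatorname{sign}(x_i)$. With probability tending to one over the initialization, both statements hold.*

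*(a) For one data-free layerwise prior, there is a conditionally Gaussian posterior with KL divergence $O(d^2\log N)$ that misclassifies each input with probability at most $1/N$.*

*(b) For every layerwise prior, every Gaussian posterior with KL divergence at most $\sqrt N/\log^6N$ has error at least $1/2-o(1)$. So does every mixture $\mathcal Q$ of $n$ Gaussians with $\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)+\log n\le\sqrt N/\log^7N$.*

The proof is in Appendix A.4.

Take $d=\lceil\log^{10}N\rceil$. By (a) and Theorem 2.1, any fixed positive error can be certified from $O(\log^{21}N)$ examples.

In contrast, suppose $m\le\sqrt N/\log^7N$. If $\mathcal C(\mathcal Q)$ or the objective (1) is bounded by a constant, then the KL divergence is $O(m)$. A Gaussian $\mathcal Q$ then has *true* error at least $1/2-o(1)$. No sharper inequality can certify such a posterior, since it does not predict well.

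## 6 Conclusion and Discussion

Layerwise Gaussian priors can make the cost of unused width logarithmic. Gaussian posteriors can force a cost of nearly $\sqrt N$, however the prior variances are trained. This suggests giving the biases their own prior variance and letting each layer's posterior covariance depend on the sampled layers below it.

The results have several limits. They concern the existence of posteriors and the optimal value of the bound, and they do not show that gradient methods reach it. Our bias variance lies far outside the range searched by Zhang et al. (2024). Corollary 4.6(b) has a slower rate than norm-based bounds for ERM. Theorem 4.7 is asymptotic and concerns the randomized predictor that the bound certifies. It does not address the posterior mean or a second training stage. We do not know whether the factor $\log N$ in Theorem 4.3 can be removed.

## Appendix A: Proofs

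### A.1 Proof of Theorem 4.3

**The posterior.** Call the first $n_l$ units of layer $l$ *selected* and the others *spare*. Put $s=B^{-2}$ and $V_0=\mathbb R^d$. Sample the layers in order, as follows.

1. Let $\Pi$ be the orthogonal projection onto $V_{l-1}+\mathbb R\,h_{l-1}(0)$. Draw a fresh standard Gaussian matrix $G_l$ of size $N_l\times(N_{l-1}+1)$. For a given unit, write $(\xi,\xi')$ for its row of $G_l$ and $(w^0,b^0)$ for its initial parameters.
2. Draw each spare unit from the prior: $w=w^0+\tau\xi$ and $b=b^0+B\xi'$.
3. For each selected unit, let $(w^*,b^*)$ be its parameters in $g$, with $w^*$ padded by zeros. Set
$$w=w^*+s\Pi\xi+(I-\Pi)(w^0+\tau\xi),\qquad b=b^*+s\xi' .$$
4. If $l<L$, let $S_l$ be diagonal, with entry $a(z_{l,i}(0))$ at each spare unit $i$ and zero elsewhere. Set $V_l=\mathbb R^{n_l}\oplus S_lW_lV_{l-1}$, where $\mathbb R^{n_l}$ denotes the selected coordinates.

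The resulting law $\mathcal Q_g$ is conditionally Gaussian. By construction, $\dim V_l\le D_l:=\sum_{i\le l}n_i$ and $\Pi w^*=w^*$.

**The divergence.** Apply the chain rule over layers. Given the earlier layers, the units are independent and the spare units contribute nothing. A selected unit differs from the prior only in its bias and on the range of $\Pi$. The formula for the divergence between Gaussians bounds its contribution by

$$(1+D_{l-1})\log\frac\tau s+\frac{\|w^*-\Pi w^0\|^2}{2\tau^2}+\log\frac Bs+\frac{(b^*-b^0)^2}{2B^2}\le3(2+D_{l-1})\log B+3 .$$

This is at most $4(2+D_{l-1})\log B$. Summing over the selected units gives $4p(g)\log B$.

**Sizes of the activations.** Put $A=6\tau N\ge12$ and $X_l=\tau(2\sqrt N+\|G_l\|_F)$. Then $\|W_l\|_F\le X_l$ and $\mathbb E(2X_l)^2\le A^2$, and $X_l$ is independent of the earlier layers. With suprema over $\|x\|\le1$, define

$$\rho_l=\sup\|h_l(x)-h_l(0)\|,\qquad H_l=1+\sup\|h_l(x)\|,\qquad e_l=\sup\operatorname{dist}\big(h_l(x)-h_l(0),V_l\big).$$

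Since $\rho_0=1$ and $\rho_l\le2X_l\rho_{l-1}$, we have $\mathbb E\rho_l^2\le A^{2l}$.

Also $H_l\le1+\sqrt N+2X_lH_{l-1}+2\|b_l\|$ and $\mathbb E\|b_l\|\le2\sqrt NB$. Hence $\mathbb EH_l\le A\,\mathbb EH_{l-1}+AB$. Starting from $H_0=2\le B$, induction gives

$$\mathbb EH_l\le BA^{2l}.\tag{4}$$

**The spare units are almost affine.** Fix a spare unit in layer $l$. Let $z$ be its preactivation at $x=0$, and let $\rho=\|W_l\|_F\,\rho_{l-1}$. Its preactivation at any input is $z+u$ with $|u|\le\rho$, and

$$\sup_{|u|\le\rho}|\phi(z+u)-\phi(z)-a(z)u|\le\int_{-\rho}^{\rho}|\phi'(z+v)-a(z)|\,dv .\tag{5}$$

Given $W_l$ and the earlier layers, $z$ has density at most $1/B$. Definition 4.1 implies $|a_\pm|\le2$, so

$$\int_{\mathbb R}|\phi'(z+v)-a(z)|\,dz\le4+4|v| .$$

The conditional expectation of (5) is therefore at most $(8\rho+4\rho^2)/B$. Since $\mathbb E\rho^2\le A^{2l}/4$, its expectation is at most $2A^{2l}/B$.

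On the spare coordinates, $h_l(x)-h_l(0)$ equals $S_lW_l(h_{l-1}(x)-h_{l-1}(0))$ up to the errors (5). The selected coordinates belong to $V_l$. It follows that $\mathbb Ee_l\le A\,\mathbb Ee_{l-1}+2NA^{2l}/B$. Starting from $e_0=0$, we obtain

$$\mathbb Ee_l\le A^{2l+1}/B.\tag{6}$$

**The selected units follow $g$.** Let $\Delta_l$ be the supremum over inputs of the distance between the selected activations and those of $g$. At layer $L$, use the outputs. Since $(I-\Pi)h_{l-1}(0)=0$, we have $\|(I-\Pi)h_{l-1}(x)\|\le e_{l-1}$. The formula in step 3 then gives

$$\Delta_l\le2X_l\,(\Delta_{l-1}+sH_{l-1}+e_{l-1}),\qquad\Delta_0=0 .$$

By (4), (6) and induction, $\mathbb E\Delta_l\le A^{2l+1}/B$. At $l=L$ this is at most $\varepsilon$. ∎

### A.2 Proof of Corollary 4.6

**(a)** Evaluate $\mathcal C$ at the posterior $\mathcal Q_g$ of Theorem 4.3, with $\varepsilon=1/m$.

**(b)** We use Maurey's sampling argument; see Barron & Klusowski (2018) for its use in deep networks. For $l\ge2$, let $W_{l,i}$ be the $i$th column of $W_l$ and put

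$$q_i=\frac{\|W_{l,i}\|^2}{2\|W_l\|_F^2}+\frac1{2N_{l-1}} .$$

If $W_l=0$, take $q$ uniform. Draw $n$ indices from $q$, independently across draws and layers. Form $\tilde W_l$ by multiplying column $i$ by its number of occurrences divided by $nq_i$. For a fixed vector $h$, the estimate $\tilde W_lh$ is unbiased, and

$$\mathbb E\|(\tilde W_l-W_l)h\|^2\le\frac1n\sum_i\frac{\|W_{l,i}\|^2h_i^2}{q_i}\le\frac{2R^2\|h\|^2}n .$$

Fix an input. The original activations satisfy $\|h_l\|\le(4R)^l$. Let $v_l$ be the root mean square distance between the sampled and original activations, so that $v_1=0$. Independence across layers gives

$$v_l\le2Rv_{l-1}+2R\sqrt{2/n}\,\big((4R)^{l-1}+v_{l-1}\big)\le5Rv_{l-1}+(4R)^l/\sqrt n .$$

Thus $v_L\le(9R)^L/\sqrt n$, and some realization increases the empirical loss by at most this amount.

Deleting the unsampled units leaves a $2NR$-bounded subnetwork with at most $n$ units per hidden layer. Its size is at most $Ln(d+Ln+2)$. Now apply (a).

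**(c)** This is the averaging argument of Barron (1987). Let $\pi_i$ be the predictive distribution after $i$ examples. The chain rule and the Gibbs variational inequality give

$$-\sum_{i=1}^m\log\pi_{i-1}(y_i\mid x_i)=-\log\mathbb E_{\mathcal P}\,e^{-m\ell(f_\theta;\mathcal S)}\le m\,\ell(\mathcal Q_g;\mathcal S)+\mathrm{KL}(\mathcal Q_g\|\mathcal P).$$

Cross-entropy is 1-Lipschitz in the prediction, so $\ell(\mathcal Q_g;\mathcal S)\le\ell(g;\mathcal S)+1/m$. Take expectations, divide by $m$, and use convexity of $-\log$. ∎

### A.3 Proof of Theorem 4.7

Constants $c,C>0$ depend only on $L$, and $N$ is sufficiently large. Put

$$k=\frac{\sqrt N}{\log^6N},\qquad r=\Big\lceil\frac{\sqrt N}{\log^5N}\Big\rceil,\qquad M=r^2,\qquad\eta=\log^{-3/2}N .$$

**Normalization.** Let $U_l$ be the standardized initial weights. Let $G=(G_l,G_l')_{l\le L}$ be the deviations of the weights and biases from initialization, divided by their prior standard deviations. By homogeneity of the ReLU, $f_\theta$ is a positive multiple of the function $F$ defined by $h_0=x$ and

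$$z_l=(\alpha_lU_l+\beta_lG_l)h_{l-1}+\zeta_lG'_l,\qquad h_l=\sqrt{2/N}\,\max(z_l,0)\qquad(l<L),$$

$$F=(\alpha_LU_L+\beta_LG_L)h_{L-1}+b .$$

Here $\alpha_l^2+\beta_l^2+\zeta_l^2=1$, $\zeta_L=0$, and $b$ is a multiple of $G_L'$. The list $\omega=(\alpha_l,\beta_l,\zeta_l)_l$ is determined by $\lambda$.

In these coordinates, the prior is standard Gaussian and $\mathcal Q$ is still Gaussian. Unless $\mathcal Q$ is mentioned, probabilities refer to independent standard Gaussian $U$ and $G$. We use four facts.

*(i) Regularity.* Call the hidden layers *regular* if all their $U_l,G_l,G'_l$ have operator norm at most $3\sqrt N$. This fails with probability at most $Ce^{-N/2}$. On the regular set, induction over layers shows that $h_{L-1}(x)$ has norm at most $C$. It also shows that $h_{L-1}(x)$ is $C$-Lipschitz in $x$ and in $\omega$, and $C/\sqrt N$-Lipschitz in $(U,G)$.

The bounds $\|U_L\|,\|G_L\|\le3\sqrt N$ fail with probability at most $Ce^{-N/2}$. When they also hold, rounding $\omega$ to a $1/N$-net changes $F-b$ by at most $C/\sqrt N$. The net has at most $N^C$ points.

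*(ii) Gaussian isoperimetry.* A standard Gaussian vector lies within distance $\sqrt{2t}$ of any given set of measure at least $1/2$, except with probability $e^{-t}$.

*(iii) Change of measure.* Let $Y\sim\mu$ be independent of $U$, and let an event of $(U,Y)$ have probability at most $e^{-t}$. By Markov's inequality, its conditional probability given $U$ is at most $e^{-t/2}$, except on a set of $U$ of probability $e^{-t/2}$. Outside that set, (2) shows that every law $\mu'$ of $Y$ gives the event probability at most $2(\mathrm{KL}(\mu'\|\mu)+\log2)/t$.

*(iv) The ReLU kernel* (Cho & Saul, 2009). For standard normals $Z,Z'$ with correlation $\rho$,

$$2\,\mathbb E[\max(Z,0)\max(Z',0)]=T(\rho)=\frac\rho2+\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho}\pi=\sum_{q\ge0}t_q\rho^q .$$

The function $T$ is 1-Lipschitz. Its coefficients are nonnegative and sum to one. We have $t_1=1/2$, and $t_q\ge cq^{-5/2}$ for even $q\ge2$.

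**Lemma A.1** (The high-degree part is small). *Except with probability $e^{-r/2}$, every $\omega$ satisfies $\|F^{>J}\|_{L^2}\le C\log^{-2}N$.*

*Proof.* Fix $\omega$ and write $h=h_{L-1}$. Define $\mathsf H:\mathbb R^N\to L^2$ by $\mathsf Hv=\langle v,h\rangle^{>J}$.

On the regular set, flipping one input coordinate changes $h$ by at most $C/\sqrt d$. The Fourier formula for total influence therefore gives

$$\|\mathsf H\|_{HS}^2=\mathbb E_x\|h^{>J}(x)\|^2\le C/J .$$

We next bound the operator norm. Let $\hat\kappa(x,x')=\langle h(x),h(x')\rangle$. Define

$$\kappa_0=\langle x,x'\rangle,\qquad\kappa_l=T\big(\zeta_l^2+(1-\zeta_l^2)\kappa_{l-1}\big),\qquad\kappa=\kappa_{L-1}.$$

Fix a pair of inputs and apply Bernstein's inequality to the entries of their $2\times2$ Gram matrix, one layer at a time. The conditional expectation of that matrix is a Lipschitz function of the previous one while the diagonal stays in $[1/2,2]$. Hence $|\hat\kappa-\kappa|\le C\sqrt{\log N/N}$, except with probability $C/N$.

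Since $\hat\kappa$ is bounded on the regular set, averaging over the inputs gives

$$\mathbb E\big[\mathbf 1_{\rm regular}\|\hat\kappa-\kappa\|_{HS}^2\big]\le C\log N/N .$$

The kernel $\kappa$ is a convex combination of the powers $\langle x,x'\rangle^q$. Powers with $q\le J$ annihilate all monomials of degree above $J$. By Khintchine's inequality, each remaining power has operator norm at most

$$\mathbb E|\langle x,x'\rangle|^J\le(J/d)^{J/2}\le1/N .$$

The operator $\mathsf H\mathsf H^*$ is the compression of $\hat\kappa$ to degrees above $J$. So with probability at least $1/2$, the hidden layers are regular and $\|\mathsf H\|_{op}\le C(\log N/N)^{1/4}$.

By (i), $\|\mathsf H\|_{op}$ is $C/\sqrt N$-Lipschitz on the regular set. Since $r\le\sqrt N$, fact (ii) gives the same bound with a larger constant, except with probability $2e^{-r}$.

The readout $v=\alpha_LU_L+\beta_LG_L$ is standard Gaussian and independent of $\mathsf H$. Except with a further probability $e^{-r}$,

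$$\|F^{>J}\|_{L^2}=\|\mathsf Hv\|\le\|\mathsf H\|_{HS}+\sqrt{2r}\,\|\mathsf H\|_{op}\le C\log^{-2}N .$$

A union bound over the net in (i) completes the proof. ∎

Now take independent copies $G^{(0)},\dots,G^{(2r)}$, and form the $M$ combinations $G^{ij}$ as in (3). Let $u_{ij}\in\mathbb R^{2r+1}$ be the coefficient vector of $G^{ij}$; it has unit norm. Let $F_{ij}$ be the output of the network $(U,G^{ij})$ at an input $x_{ij}$. Whatever the prior variance of the output bias, the vector of the $M$ output biases lies in a fixed subspace $E_0\subset\mathbb R^M$ of dimension at most $2r+1$.

**Lemma A.2** (Many cancellations are unlikely). *Fix $\varepsilon>0$ and unit inputs $x_{ij}$ whose pairwise inner products have absolute value at most $1/2$. Except with probability $e^{-M/2}$, the following holds for every $\omega$ and every output-bias vector in $E_0$: fewer than $\varepsilon M$ pairs satisfy $|F_{ij}|\le\eta$.*

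*Proof.* Fix $\omega$. The symbol $\circ$ denotes entrywise products and powers.

*Step 1: the features are usually well conditioned.* Let $\Omega$ be the Gram matrix of the $u_{ij}$. Its off-diagonal entries are $1/9$ or $5/9$. The tensor $u_{ij}\otimes u_{ij}$ has entry $4/9$ at position $(i,r+j)$, where all the other tensors vanish. Hence

$$\Omega^{\circ2}\succeq(4/9)^2I.\tag{7}$$

Let $\Gamma_l$ be the Gram matrix of the $M$ activation vectors in layer $l$. Given the earlier layers, the preactivations of the $N$ units are independent $\mathcal N(0,\Sigma_l)$ vectors in $\mathbb R^M$, where

$$\Sigma_l=(\alpha_l^2\mathbf 1\mathbf 1^\top+\beta_l^2\Omega)\circ\Gamma_{l-1}+\zeta_l^2\Omega .$$

By Bernstein's inequality, all diagonal entries of the $\Gamma_l$ and $\Sigma_l$ lie in $[1/2,2]$ with probability $1-o(1)$. With $D=\operatorname{diag}(\Sigma_l)^{1/2}$, fact (iv) gives the conditional mean of $\Gamma_l$ as

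$$\bar\Gamma_l=\sum_qt_q\,D^{1-q}\Sigma_l^{\circ q}D^{1-q}.$$

Every term is positive semidefinite by the Schur product theorem.

For $l=1$ we have $D=I$, and the off-diagonal entries of $\Sigma_1$ have absolute value at most $5/9$. For $q=2\lceil\log N\rceil$, diagonal dominance gives $\Sigma_1^{\circ q}\succeq I/2$. Thus $\bar\Gamma_1\succeq c\log^{-5/2}(N)\,I$.

For $l\ge2$, the Schur product theorem gives

$$\Sigma_l\succeq(1-\zeta_l^2)\lambda_{\min}(\Gamma_{l-1})I,\qquad\Sigma_l^{\circ2}\succeq\zeta_l^4\,\Omega^{\circ2}.$$

Use the term $q=1$ if $\zeta_l^2\le1/2$, and the term $q=2$ with (7) otherwise. In both cases,

$$\lambda_{\min}(\bar\Gamma_l)\ge c\min\{1,\lambda_{\min}(\Gamma_{l-1})\}.$$

Conditionally, $\Gamma_l$ is a sum of $N$ independent positive semidefinite matrices of rank one. Discard the units that have a preactivation above $C\sqrt{\log N}$. This changes the mean by at most $1/N$ in norm, and each remaining summand has norm at most $CM\log N/N\le C\log^{-9}N$.

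We apply the matrix Chernoff inequality (Tropp, 2012). If the summands have norm at most $R$ and the mean has smallest eigenvalue $\mu$, it states that the smallest eigenvalue of the sum is at least $\mu/2$, except with probability $Me^{-\mu/(8R)}$. By induction over layers, with probability $1-o(1)$,

$$\Gamma_{L-1}\succeq\nu I,\qquad\nu=c\log^{-5/2}N .$$

Let $\mathsf V$ be the matrix with rows $(\alpha_L,\beta_Lu_{ij})\otimes h^{ij}_{L-1}$, where $h^{ij}_{L-1}$ is the last hidden activation of network $ij$. Apart from the output biases, the vector $(F_{ij})$ equals $\mathsf V\Xi$. Here $\Xi$ collects $U_L$ and the readouts of the $2r+1$ copies, so it is standard Gaussian and independent of $\mathsf V$. On the event above,

$$\mathsf V\mathsf V^\top=(\alpha_L^2\mathbf 1\mathbf 1^\top+\beta_L^2\Omega)\circ\Gamma_{L-1}\succeq\nu I.\tag{8}$$

*Step 2: most singular values are large with overwhelming probability.* Consider the set of hidden parameters on which (8) holds and all $M$ networks are regular. It has measure at least $1/2$. Apply (ii) with $t=M$, and note that each $G^{ij}$ is a 1-Lipschitz function of the copies.

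Except with probability $2e^{-M}$, fact (i) then provides a matrix $\mathsf V'$ with $\mathsf V'\mathsf V'^\top\succeq\nu I$ and

$$\|\mathsf V-\mathsf V'\|_F^2\le CM^2/N .$$

At most $CM^2/(N\nu)=o(M)$ singular values of the difference exceed $\sqrt\nu/2$. So there is a subspace $E\subset\mathbb R^M$ of codimension $o(M)$, determined by $\mathsf V$, on which $\|\mathsf V^\top v\|\ge\frac12\sqrt\nu\,\|v\|$.

*Step 3: a small-ball bound.* Condition on such hidden parameters, and fix a set $\mathcal I$ of at least $\varepsilon M$ pairs. The space $E\cap E_0^\perp\cap\mathbb R^{\mathcal I}$ has dimension $n\ge\varepsilon M/2$. The projection of $(F_{ij})$ onto it does not depend on the output biases. It is Gaussian with covariance at least $(\nu/4)I$.

If $|F_{ij}|\le2\eta$ on $\mathcal I$, this projection has norm at most $2\eta\sqrt M$. Multiplying the maximum density by the volume of the ball bounds the probability by

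$$\Big(\frac{C\eta\sqrt M}{\sqrt{\nu n}}\Big)^n\le\Big(\frac{C\eta}{\sqrt{\nu\varepsilon}}\Big)^{\varepsilon M/2}\le e^{-2M},$$

because $\eta/\sqrt\nu\to0$.

Take a union bound over the at most $2^M$ sets $\mathcal I$ and over the net in (i). Rounding $\omega$ changes each output by less than $\eta$, which proves the lemma. ∎

**Completion of the proof.** Apply (iii) to the exceptional event of Lemma A.1. With probability $1-o(1)$ over $U$, every $\mathcal Q$ with divergence at most $k$ gives that event probability $O(k/r)=o(1)$. Chebyshev's inequality in $x$ then yields

$$\Pr_{\mathcal Q,x}\big(|F^{>J}(x)|>\eta\big)\le o(1)+C/\log N.\tag{9}$$

Next draw the $x_{ij}$ independently and uniformly from the cube. By Hoeffding's inequality, they violate the hypothesis of Lemma A.2 with probability at most $2M^2e^{-d/8}=o(1)$.

Apply (iii) to the event that this hypothesis holds and the conclusion of Lemma A.2 fails, with $\varepsilon/2$ in place of $\varepsilon$. Here $Y$ consists of the inputs and the $2r+1$ copies. Drawing the copies from $\mathcal Q$ costs at most $(2r+1)k$ in divergence. The event therefore has probability $O(rk/M)=o(1)$ under that law.

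Since $\mathcal Q$ is Gaussian, each $G^{ij}$ has law $\mathcal Q$, and it is independent of $x_{ij}$. Hence

$$\Pr_{\mathcal Q,x}\big(|F(x)|\le\eta\big)=\frac1M\,\mathbb E\,\#\{(i,j):|F_{ij}|\le\eta\}\le\frac\varepsilon2+o(1).\tag{10}$$

Neither exceptional set of initializations depends on $\lambda$ or $\mathcal Q$. Outside the events in (9) and (10), $F$ and $F^{\le J}=F-F^{>J}$ have the same strict sign. This proves the theorem. ∎

### A.4 Proof of Corollary 5.1

**(a)** Parity is a function of $u=\sqrt d\sum_ix_i\in\{-d,-d+2,\dots,d\}$. Its piecewise linear interpolant is a constant plus a combination of $d$ ReLU units, with coefficients of absolute value at most two. If $L>2$, carry the value $y+1\ge0$ through one unit in each further hidden layer, and subtract one at the output.

This subnetwork $g$ is $N$-bounded, equals $y$ on the cube, and has $p(g)=O(d^2)$. The initialization is $N$-bounded with probability tending to one. Apply Theorem 4.3 with $\tau=N$, $\varepsilon=1/N$ and the smallest permitted $B$. A mistake requires $|f_\theta(x)-g(x)|\ge1$, which has probability at most $1/N$.

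**(b)** Aspnes et al. (1994) show that a polynomial of degree at most $J$ fails to have the strict sign of parity on at least

$$\sum_{i\le(d-J-1)/2}\binom di$$

points of the cube. This is a fraction $1/2-O(J/\sqrt d)$ of the cube. Since $J\le d^{2/5}+1$, Theorem 4.7 gives the claim for Gaussian posteriors.

For a mixture $\mathcal Q=\sum_{i\le n}w_i\mathcal Q_i$,

$$\sum_iw_i\,\mathrm{KL}(\mathcal Q_i\|\mathcal P_\lambda)=\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)+\sum_iw_i\,\mathrm{KL}(\mathcal Q_i\|\mathcal Q)\le\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)+\log n .$$

By Markov's inequality, components of total weight at least $1-1/\log N$ have divergence at most $\sqrt N/\log^6N$. Each of them has error at least $1/2-o(1)$, and so does the mixture. ∎
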